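# A Tight Worst-Case Log-Log Gap between Uniquely Decodable One-to-One Codes and Comma-Free Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniquely decodable one-to-one code (UDOOC) of Liu, Lu and Chen separates codewords by a fixed unique word (UW), so that their boundaries can be found locally. We determine, up to an additive constant, how much can be saved in the worst case by using instead an arbitrary binary code in which every occurrence of a codeword in a message ends at a true boundary. Over finite sources of entropy at most $h$, the largest saving relative to the best UDOOC is $\log_2\log_2 h+O(1)$ bits per codeword as $h\to\infty$. The converse also holds codeword by codeword: for each such code, a single UW of the form $0\ldots01$ reproduces every codeword length $\ell$ with an excess of at most $\log_2(1+2\ln\ell)+8$ bits. The matching example is a comma-free code with two lengths, built from a pair of random walks. If only runs of $s$ codewords are required to end at a boundary, for a fixed $s\ge2$, the largest saving rises to $(1-1/s)\log_2h+O(\log\log h)$.

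## I. Introduction

The decoder of a variable-length code can locate codeword boundaries either by parsing from the start of the stream or by inspecting a short piece of it. The Huffman code in general relies on the former. The latter permits parallel decoding and confines the effect of errors, at some cost in compression.

Liu, Lu and Chen [10] studied a simple scheme of the second kind. Let $\mathbb F=\{0,1\}$. For a UW $\mathbf k\in\mathbb F^L$, their UDOOC $\mathcal C_{\mathbf k}$ consists of the null word and all words $\mathbf b$ such that $\mathbf k$ occurs in $\mathbf{kbk}$ only at the two ends. Shorter words are assigned to more probable letters, and $\mathbf b$ is sent as $\mathbf{bk}$. Let $n_{\mathbf k,i}$ be the length of the $i$th shortest word of $\mathcal C_{\mathbf k}$. For a finite source $\mathcal U$ with probabilities $p_1\ge\cdots\ge p_M$, the average codeword length and its best value are

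$$L_{\mathbf k}=L+\sum_{i=1}^Mp_in_{\mathbf k,i},\qquad L_{\rm UW}(\mathcal U)=\min_{\mathbf k}L_{\mathbf k},$$

where the minimum is over UWs of all lengths.

One may ask how much of this length is due to the use of a single fixed comma, and how much is forced by synchronization itself. To separate the two, we compare the UDOOC with the following codes, on which no other structure is imposed.

**Definition 1.** Let $\mathcal X$ be a nonempty uniquely decodable set of nonempty binary words. A *message* is a concatenation $\mathbf x_1\cdots\mathbf x_r$ of codewords, and its *boundaries* are the positions at which $\mathbf x_1,\ldots,\mathbf x_r$ end.

- The code is *$s$-synchronizing* if, in every message, every occurrence of a concatenation of $s$ codewords ends at a boundary.
- The code is *comma-free* if, in every message, the only occurrences of codewords are $\mathbf x_1,\ldots,\mathbf x_r$ in their own positions.

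Every comma-free code is $1$-synchronizing.

**Example 1.** Two occurrences of $\mathbf k=0\ldots01$ cannot overlap. Hence $\mathcal C_{\mathbf k}$ is the set of all words avoiding $\mathbf k$, and $\{\mathbf{bk}:\mathbf b\in\mathcal C_{\mathbf k}\}$ is $1$-synchronizing. The Huffman code $\{0,10,11\}$ is not $s$-synchronizing for any $s$, as the message $(11)^{s+1}$ shows. The code $\{100,101\}$ is comma-free, although its codewords can overlap in a word that is not a message, such as $10100$. Overlaps of this kind will be the source of our gain. ∎

Throughout, $\log$ has base $2$. Let $L^{(s)}(\mathcal U)$ be the least average length of an $s$-synchronizing code for $\mathcal U$, and define the largest possible saving as

$$\Delta_s(h):=\sup\left\{L_{\rm UW}(\mathcal U)-L^{(s)}(\mathcal U):\ \mathrm H(\mathcal U)\le h\right\}.$$

In this paper, we prove that

$$\Delta_1(h)=\log\log h+O(1)\qquad(h\to\infty).$$

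The UDOOC can therefore be beaten by an unbounded number of bits, even by a comma-free code, but only by a doubly logarithmic number. For each fixed $s\ge2$, we prove that

$$\Delta_s(h)=\left(1-\frac1s\right)\log h+O(\log\log h).$$

The reason for the first formula is as follows. In a $1$-synchronizing code, long codewords must avoid short ones. It is shown in [10, Theorem 3] that forbidding one UW of length $L\ge 2$ lowers the growth rate of the number of words by an amount of order $2^{-L}$, the density of the UW. We show that forbidding a comma-free code of length $a\ge2$ and density $\delta$ lowers the growth rate by at least a constant times $\delta/\log a$. We also show that the factor $\log a$ is necessary, because the codewords can occur in clusters. The logarithm of this factor is the number of bits saved.

In the literature, synchronization by a fixed pattern goes back to Gilbert [6]. For codes of one length $n$, the best pattern yields $\Theta(2^n/n)$ codewords [6], [8], while Golomb, Gordon and Welch [7] showed that a comma-free code has at most $2^n/n$. One pattern thus loses only $O(1)$ bits at a fixed length. Our construction shows that this fails for variable lengths. Codes with several delimiters were proposed by Anisimov and Zavadskyi [1], and the general theory of comma-free codes is presented in [2]. For the smaller class of non-overlapping codes, Wang and Wang [12] bounded the average length with equiprobable codewords. Zakharov [15] bounded the densities of two sets of words having no suffix-prefix overlap. We know of no earlier determination of the order of $\Delta_s(h)$.

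Several ingredients are borrowed. Counting cyclic shifts is the argument of [7]. Separate prefix and suffix sets that exclude short overlaps are used by Blackburn, Esfahani, Kreher and Stinson [4], and lattice paths are used to exclude overlaps by Bilotta, Pergola and Pinzani [3]. Our Lemma 1 is a two-walk analogue of the estimate of Peres [11] for points of increase. Lemma 3 is a finite-length form of the growth-rate bounds in [10].

The paper proceeds as follows. Section II constructs the comma-free code. Section III bounds the number of codewords of any synchronizing code, and Section IV converts such counts into average lengths. Section V proves the comparisons stated above, and Section VI concludes.

## II. Construction of a Comma-Free Code

The *density* of a subset of $\mathbb F^n$ is its size divided by $2^n$. Random words are uniformly distributed, and $x_i^j$ stands for $x_i\ldots x_j$.

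### A. Rising and Falling Words

The *height* of a word is its number of ones minus its number of zeros. A word is *rising* if every nonempty prefix has positive height, and *falling* if every nonempty suffix has height at most zero. Prefixes of rising words are rising, suffixes of falling words are falling, and only the null word is both.

The proof of the next lemma is given in Appendix A.

**Lemma 1.** Let $\xi,\eta$ be independent random words of length $T\ge2$. Let $q_T$ be the probability that, for some $0\le j\le T$, the word $\eta_1^j$ is falling and $\xi_{j+1}^T$ is rising. Then $q_T\le4/\ln T$.

The appendix also shows that the expected number of such $j$ is exactly one. Thus they rarely exist, but are numerous on average when they do.

### B. Short Codewords

Fix an integer $T\ge256$. Choose the integer $K$ with $64T^2\le2^K<128T^2$, and put $a=3T+K$. Then $a\le4T$, and

$$a2^{-K}\le\frac1{16T}.\tag{1}$$

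We call $\mathbf m=10^{K-1}$ the *marker*. Two markers cannot overlap. Let $\mathcal A_T$ be the set of words of length $a$ satisfying the following constraints.

- (A1) The first $T$ bits form a rising word.
- (A2) The last $T$ bits form a falling word.
- (A3) There is exactly one marker, and it meets neither the first nor the last $T$ bits.

**Proposition 1.** The density of $\mathcal A_T$ is at least $2^{-K-3}$. A random word of length $n$ contains a member of $\mathcal A_T$ with probability at most $4n2^{-K}/\ln T$.

*Proof.* By (9) in Appendix A, constraints (A1) and (A2) hold together with probability at least $1/(4(T+1))$. They are independent of the middle $T+K$ bits, which offer $T+1$ positions for the marker. The probability of having a marker in a given position and another elsewhere is at most $a2^{-2K}$. By (1), the density is therefore at least

$$(T+1)2^{-K}\left(\frac1{4(T+1)}-\frac1{16T}\right)\ge2^{-K-3}.$$

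For the second claim, extend the random word in both directions by independent bits, and fix a position for a marker. Let $\xi$ be the first half of the $2T$ bits preceding it, and let $\eta$ be the second half of the $2T$ bits following it. A member of $\mathcal A_T$ with its marker in this position has $2T-j$ bits before the marker and $T+j$ bits after it, for some $0\le j\le T$. It begins with $\xi_{j+1}^T$, which must be rising, and ends with $\eta_1^j$, which must be falling. The probability that such a member exists is at most $2^{-K}q_T$. Summing over at most $n$ positions and applying Lemma 1 completes the proof. ∎

### C. Long Codewords

Put $R=\lfloor2^{K-6}\ln T\rfloor$. A *block* is a word of length $R$ satisfying the following constraints.

- (B1) It begins with $1$ and ends with $0$.
- (B2) It contains no member of $\mathcal A_T$.
- (B3) No marker meets its first $a$ or its last $a$ bits.
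- (B4) It does not contain $1^a$.

A random word satisfies (B1) with probability $1/4$. It violates (B2) with probability at most $1/16$ by Proposition 1. It violates (B3) with probability at most $2a2^{-K}\le1/32$, and (B4) with probability at most $R2^{-a}\le1/32$. Hence there are at least $2^{R-3}$ blocks.

With $N=a+1+2T$, define

$$\mathcal B_T:=\left\{1^a0\,\mathbf b_1\cdots\mathbf b_N\,(10)^T:\ \mathbf b_1,\ldots,\mathbf b_N\text{ are blocks}\right\}.$$

Its words have length $N(R+1)$, and

$$|\mathcal B_T|\ge2^{N(R-3)}.\tag{2}$$

They also satisfy (A1) and (A2).

**Proposition 2.** The code $\mathcal A_T\cup\mathcal B_T$ is comma-free.

*Proof.* Cut a message into *pieces*, namely short codewords, headers $1^a0$, blocks and trailers $(10)^T$. Every piece begins with $1$ and ends with $0$. Since neither $\mathbf m$ nor $1^a$ contains $01$, each occurrence of either word lies within one piece.

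It follows that $1^a$ occurs only at the start of a header. Every occurrence of a long codeword is therefore one of the long codewords of the message.

Now consider an occurrence $\mathbf z$ of a short codeword. Headers and trailers contain no marker. If the marker of $\mathbf z$ were in a block, (B3) would place all of $\mathbf z$ in that block, contrary to (B2). So it is the marker of a short codeword $\mathbf x$ of the message. By (A3), $\mathbf z$ is displaced to the right of $\mathbf x$ by some $j$ with $|j|\le T$.

If $j>0$, the last $j$ bits of $\mathbf z$ are the first $j$ bits of the next codeword. They are then both falling and rising, which is impossible. If $j<0$, the same contradiction arises from the first $|j|$ bits of $\mathbf z$ and the previous codeword. Hence $j=0$.

In particular, no codeword is a proper prefix of another, so the code is uniquely decodable. ∎

## III. Combinatorial Properties of Synchronizing Codes

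Write $\kappa(x):=1+2\ln x$ for $x\ge1$, and let $\rho$ be the cyclic shift of a word by one place to the left.

### A. Occurrences in a Random Word

The next lemma shows that the clustering in Proposition 1 is as strong as possible, up to a constant factor. We use Doob's maximal inequality [13]: a nonnegative martingale of mean $\delta$ exceeds $t$ at some time with probability at most $\delta/t$.

**Lemma 2.** Let $1\le a\le d$, and let $\mathcal W\subseteq\mathbb F^d$ have density $\delta>0$. Suppose that $\mathcal W\cap\rho^j\mathcal W=\emptyset$ for $0<j<a$. Then a random word of length $d+a$ contains a member of $\mathcal W$ with probability at least $a\delta/\kappa(a)$.

*Proof.* Let the word be $X_1^{d+a}$. For $0\le j<a$, define

$$E_j=\{X_{j+1}^{j+d}\in\mathcal W\},\qquad E'_j=\{\rho^j(X_1^d)\in\mathcal W\},\qquad Y_j=\Pr(E_0\mid X_{j+1}^d).$$

Given $X_{j+1}^d$, the events $E_0$ and $E_j$ are independent. Moreover, $E_j$ and $E'_j$ have the same conditional probability, since each is obtained by appending $j$ independent bits to $X_{j+1}^d$. Therefore

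$$\Pr(E_0\cap E_j)=\mathbb E\left[Y_j\mathbf 1_{E'_j}\right].$$

By hypothesis, the events $E'_j$ are disjoint, so their union $E'$ has probability $a\delta$. The sequence $Y_{a-1},\ldots,Y_0$ is a martingale with values in $[0,1]$ and mean $\delta$. Doob's inequality gives

$$\sum_{j=0}^{a-1}\Pr(E_0\cap E_j)\le\mathbb E\left[\mathbf 1_{E'}\max_jY_j\right]\le\int_0^1\min\left\{a\delta,\frac\delta t\right\}dt=\delta(1+\ln a).$$

The term $j=0$ equals $\delta$, so the other terms sum to at most $\delta\ln a$.

Let $Z=\sum_j\mathbf 1_{E_j}$. By stationarity, $\mathbb EZ=a\delta$ and $\mathbb EZ^2\le a\delta\kappa(a)$. The claim follows from $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

### B. Growth Rates

For a set $\mathcal A$ of words, let $g_{\mathcal A}=\lim_n\sigma_n^{1/n}$, where $\sigma_n$ counts the length-$n$ words containing no member of $\mathcal A$. The limit exists by submultiplicativity.

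**Corollary 1.** Every comma-free code $\mathcal A\subseteq\mathbb F^a$ of density $\delta$ satisfies

$$g_{\mathcal A}\le2\exp\left(-\frac{\delta}{2+4\ln a}\right).$$

There is an absolute constant $C$ such that the comma-free codes $\mathcal A=\mathcal A_T$ satisfy $g_{\mathcal A}\ge2\exp(-C\delta/\ln a)$.

*Proof.* For $0<j<a$, the word $\rho^j\mathbf x$ occurs out of position in $\mathbf{xx}$. Hence Lemma 2 applies with $d=a$. Applying it to disjoint segments of length $2a$ gives the first bound.

As in the proof of Proposition 2, no concatenation of blocks contains a member of $\mathcal A_T$. Thus $g_{\mathcal A_T}\ge2^{1-3/R}$, and Proposition 1 gives $1/R=O(\delta/\ln a)$. ∎

### C. The Number of Codewords

We next show that one parameter controls the number of codewords at all lengths.

**Theorem 1.** Let $\mathcal X$ be $s$-synchronizing, and let $F_n$ be the number of its codewords of length at most $n$. There exists $\theta\in(0,1]$ such that, with $\lambda=\theta/(2s+2)$,

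$$F_n\le5\Big[\theta\,\kappa\big(\min\{n,2/\theta\}\big)\Big]^{1/s}\left(2e^{-\lambda}\right)^n\qquad\text{for all }n\ge1.\tag{3}$$

*Proof.* Let $f_n$ be the density of $\mathcal X_n:=\mathcal X\cap\mathbb F^n$, and put

$$\theta=\max_{n\ge1}\frac{f_n^s}{\kappa(n)}.$$

The maximum exists because $f_n\le1$ and $\kappa(n)\to\infty$. Let it be attained at $n=a$, and let $\mathcal W\subseteq\mathbb F^{sa}$ consist of the concatenations of $s$ words of $\mathcal X_a$.

For $\mathbf w\in\mathcal W$ and $0<j<a$, the word $\rho^j\mathbf w$ occurs in the message $\mathbf{ww}$ and ends at position $sa+j$. This is not a boundary, so $\rho^j\mathbf w\notin\mathcal W$. By Lemma 2, a random word of length $(s+1)a$ contains a member of $\mathcal W$ with probability at least $a\theta$. In particular, $a\theta\le1$.

Now fix any $n$. For $\mathbf x\in\mathcal X_n$ and $0<j<n$, the word $(\rho^j\mathbf x)^s$ occurs in $\mathbf x^{s+1}$ without ending at a boundary. Hence the sets $\rho^j\mathcal X_n$, $0\le j<n$, are disjoint, and their union has density $nf_n$.

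A word $\rho^j\mathbf x$ in this union occupies positions $j+1,\ldots,j+n$ of the message $\mathbf{xx}$. Only one of these positions is a boundary. So the word has at most one occurrence of a member of $\mathcal W$.

Take $r=\lfloor n/((s+1)a)\rfloor$ disjoint segments of length $(s+1)a$ in a random word of length $n$. Let $Z$ count those containing a member of $\mathcal W$. By independence,

$$nf_n\le\Pr(Z\le1)\le2\,\mathbb E\,2^{-Z}\le2\left(1-\frac{a\theta}2\right)^r\le2\sqrt e\,e^{-\lambda n}.\tag{4}$$

We distinguish two ranges of lengths $j$.

1. If $j\le2/\theta$, then $\lambda j\le1/2$. The definition of $\theta$ gives $f_j\le\sqrt e\,[\theta\kappa(j)]^{1/s}e^{-\lambda j}$.
2. If $j>2/\theta$, then (4) gives $f_j\le\sqrt e\,\theta e^{-\lambda j}\le\sqrt e\,\theta^{1/s}e^{-\lambda j}$.

Substitute these bounds into $F_n=\sum_{j\le n}2^jf_j$ and sum the geometric series. Since $\lambda\le1/4$ and $\sqrt e/(1-e^{1/4}/2)<5$, we obtain (3). ∎

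## IV. Bounds on Average Codeword Length

We express both kinds of average length through

$$\Lambda:=\sum_{i=1}^Mp_i\log i,\qquad\Lambda_+:=\max\{1,\Lambda\}.$$

As Wyner [14] observed, $p_i\le1/i$ implies $\Lambda\le\mathrm H(\mathcal U)$. In turn, $\mathrm H(\mathcal U)$ is at most the average length of any uniquely decodable code.

### A. Bounds for UDOOCs

The following estimates are proved in Appendix B.

**Lemma 3.** Let $\mathbf k$ have length $L$, and let $i\ge1$.

(a) If $\mathbf k=0^{L-1}1$ and $L\ge3$, then $n_{\mathbf k,i}\le\log_\gamma i$, where $\gamma=2-2^{2-L}$.

(b) For every $\mathbf k$, we have $i\le4\beta^{\,n_{\mathbf k,i}}$, where $\beta=2-2^{-L}$.

**Proposition 3.** Every finite source satisfies

$$L_{\rm UW}\le\Lambda+\log(\Lambda+2)+4.\tag{5}$$

If $\Lambda>2$, it also satisfies

$$L_{\rm UW}\ge\Lambda+\log(\Lambda-2)-3.\tag{6}$$

*Proof.* The function $1/(1+\log(1-x))$ is convex on $[0,1/4]$. It is at most $1+3x$ at both endpoints, and hence throughout. Taking $x=2^{1-L}$ in Lemma 3(a) gives

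$$L_{\mathbf k}\le L+\Lambda+6\cdot2^{-L}\Lambda.$$

Choose the integer $L=\log(\Lambda+2)+2+\tau$ with $0\le\tau<1$. Then (5) follows from $\tau+\frac32\,2^{-\tau}\le2$.

For any $\mathbf k$, Lemma 3(b) gives $\Lambda-2\le(L_{\mathbf k}-L)\log\beta$. Since $\log\beta\le1-2^{-L-1}$,

$$L_{\mathbf k}\ge L+\Lambda-2+y,\qquad\text{where }y=(\Lambda-2)2^{-L-1}.$$

Now (6) follows from $y\ge\log y$. ∎

### B. A Lower Bound for Synchronizing Codes

**Theorem 2.** For every finite source and every $s\ge1$,

$$L^{(s)}\ge\Lambda+\frac1s\log\frac{\Lambda_+}{1+\ln\Lambda_+}-4.$$

Consequently, for $h\ge1$,

$$\Delta_s(h)\le\left(1-\frac1s\right)\log h+\frac1s\log(1+\ln h)+10.\tag{7}$$

*Proof.* Let $\ell_1\le\ell_2\le\cdots$ be the lengths of an $s$-synchronizing code. Its best average length is $\bar\ell=\sum_ip_i\ell_i$. Since $i\le F_{\ell_i}$, Theorem 1 gives

$$\log i\le\log5+\frac1s\log\big(\theta\kappa(\ell_i)\big)+\ell_i-\lambda\ell_i\log e.$$

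Average over $i$, using the concavity of $\log\kappa$ and the inequality $\lambda\ge\theta/(4s)$. With $t=\theta\bar\ell$, we obtain

$$\Lambda\le\bar\ell-\frac1s\log\frac{\bar\ell}{\kappa(\bar\ell)}+\log5+\frac1s\left(\log t-\frac t4\log e\right).$$

The last parenthesis is at most $\log(4/e)$, so the last two terms total less than $3$. The first claim follows because $\kappa(x)\le2(1+\ln x)$, the function $x/(1+\ln x)$ increases on $[1,\infty)$, and $\bar\ell\ge\Lambda_+$.

Subtracting this bound from (5), and using $\Lambda+2\le3\Lambda_+$ and $\Lambda_+\le h$, gives (7). ∎

## V. Performance of UDOOCs against Synchronizing Codes

### A. Comparison Codeword by Codeword

For $s=1$, the converse can be stated without reference to a source.

**Theorem 3.** Let $\ell_1\le\ell_2\le\cdots$ be the codeword lengths of a finite or infinite $1$-synchronizing code. There is a UW $\mathbf k=0^{L-1}1$ such that, for every $i$,

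$$L+n_{\mathbf k,i}\le\ell_i+\log(1+2\ln\ell_i)+8.$$

*Proof.* Take $\theta$ from Theorem 1, and choose $L$ with $10/\theta\le2^L<20/\theta$. Then $L\ge4$, and

$$\gamma=2(1-2^{1-L})\ge2(1-\theta/5)\ge2e^{-\theta/4}.$$

By (3), we have $i\le y\gamma^{\ell_i}$, where $y=5\theta\kappa(\min\{\ell_i,2/\theta\})$. Lemma 3(a) therefore gives $n_{\mathbf k,i}\le\ell_i+\log_\gamma y$.

The function $\theta\kappa(2/\theta)$ increases on $(0,1]$, so $y\le5\kappa(2)<16$. Since $7/4\le\gamma<2$, we also have $1<1/\log\gamma<5/4$. It follows that $\log_\gamma y\le\log y+1$. Finally, $2^Ly\le100\kappa(\ell_i)$ and $\log100+1<8$. ∎

### B. The Largest Saving for $s=1$

**Theorem 4.** For $h\ge2^{32}$,

$$\log\ln h-20\le\Delta_1(h)\le\log(1+\ln h)+10.$$

A saving at least as large as the lower bound is achieved by a comma-free code with two codeword lengths.

*Proof.* The upper bound is (7).

For the lower bound, take $T=\lceil h^{1/4}\rceil\ge256$ in Section II. Let the source have alphabet $\mathcal A_T\cup\mathcal B_T$, with probability $1-1/N$ spread uniformly over $\mathcal A_T$ and probability $1/N$ spread uniformly over $\mathcal B_T$. Encode each letter by itself. This code is comma-free by Proposition 2, and its average length is

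$$\bar\ell=\left(1-\frac1N\right)a+R+1\in[R+a,\ R+a+1].$$

Since $R\le2T^2\ln T$, we have $\mathrm H(\mathcal U)\le\bar\ell\le T^3\le h$.

The mean of $\log i$ over any $J$ distinct positive integers is at least $(\log J!)/J\ge\log J-\log e$. Apply this separately to the ranks of the letters in $\mathcal A_T$ and in $\mathcal B_T$. Proposition 1 and (2) give

$$\Lambda\ge\left(1-\frac1N\right)(a-K-3)+R-3-\log e\ge\bar\ell-K-9.$$

In particular, $\Lambda-2\ge R+3T-11\ge2^{K-6}\ln T$. By (6),

$$L_{\rm UW}\ge(\bar\ell-K-9)+(K-6+\log\ln T)-3=\bar\ell+\log\ln T-18.$$

The proof is completed by noting that $\ln T\ge\frac14\ln h$. ∎

### C. The Largest Saving for $s\ge2$

When $s\ge2$, a long codeword may contain isolated short codewords. This permits a much larger saving.

**Theorem 5.** For $s\ge2$ and $h\ge2^{5s}$,

$$-s-14\le\Delta_s(h)-\left(1-\frac1s\right)\log h\le\frac1s\log(1+\ln h)+10.$$

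*Proof.* The upper bound is again (7). For the lower bound, redefine

$$K=\left\lfloor\tfrac1s\log h\right\rfloor\ge5,\qquad a=sK,\qquad R=2^{a-5},\qquad N=a+1.$$

The only short codeword is $\mathbf m=10^{K-1}$. A block is now a word of length $R$ that begins with $11$, ends with $0$, and contains neither $\mathbf m^s$ nor $1^a$. Blocks have density at least $1/8-2R2^{-a}=1/16$. The long codewords are the words $1^a0\,\mathbf b_1\cdots\mathbf b_N$ formed from $N$ blocks. Together with $\mathbf m$, they form a prefix code.

To see that this code is $s$-synchronizing, cut a message into short codewords, headers and blocks. As before, each occurrence of $\mathbf m$ or $1^a$ lies within one piece, and $1^a$ occurs only at the start of a header. Consider an occurrence of a concatenation of $s$ codewords.

1. Suppose one of them is long. It then coincides with a codeword of the message. By the prefix property, so do all those after it, and the occurrence ends at a boundary.
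2. Otherwise the occurrence is $\mathbf m^s$. Suppose its last copy of $\mathbf m$ lies in a block. The block does not contain $\mathbf m^s$, so some copy starts at its first bit. This is impossible, as the block begins with $11$. Headers contain no $\mathbf m$, so the last copy is a short codeword of the message and ends at a boundary.

Give $\mathbf m$ probability $1-1/N$, and spread the remainder uniformly over the long codewords. Then

$$\mathrm H(\mathcal U)\le\bar\ell\le K+R+1\le2^a\le h.$$

The rank estimate in the proof of Theorem 4 gives $\Lambda\ge R-5$. Since $R\ge32$, inequality (6) yields

$$L_{\rm UW}\ge R-8+\log(R-7)\ge R+a-14.$$

The saving is thus at least $(s-1)K-15\ge(1-1/s)\log h-s-14$. ∎

## VI. Conclusion

We have shown that, on finite sources of entropy at most $h$, binary $1$-synchronizing codes improve on the best UDOOC by at most $\log\log h+O(1)$ bits per codeword, and that comma-free codes attain this order. The constants have not been optimized. Our example uses a highly skewed source, and the saving we guarantee is positive only at entropies far beyond practical values. Its role is to show that the converse is sharp up to an additive constant. For fixed $s\ge2$, we have determined the leading term of the saving. Whether a doubly logarithmic term is also present in that case remains open.

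## Appendix A: Proof of Lemma 1

Let $u_n$ and $v_n$ be the densities of the falling and the rising words of length $n$, and put $w_n=u_nv_n$.

Every word splits uniquely into a falling word followed by a rising word. The cut is at the last minimum of the heights of its prefixes, the null prefix included. Hence

$$\sum_{j=0}^nu_jv_{n-j}=1.\tag{8}$$

The ballot formulas for simple random walk [5, Ch. III] give $u_n=\binom{2r}r4^{-r}$ with $r=\lceil n/2\rceil$, and $v_n=u_{n-1}/2$ for $n\ge1$. Since $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$ for $r\ge1$, and $w_0=1$, we obtain

$$w_n\ge\frac1{4(n+1)}\qquad(n\ge0).\tag{9}$$

We use two immediate consequences of the definitions.

- (P1) If $\mathbf y$ is rising, then $\mathbf{xy}$ is rising if and only if $\mathbf x$ is.
- (P2) If $\mathbf x$ is falling, then $\mathbf{xy}$ is falling if and only if $\mathbf y$ is.

Extend $\xi$ and $\eta$ to independent infinite random sequences. For $0\le j\le n$, call $j$ *good for $n$* if $\eta_1^j$ is falling and $\xi_{j+1}^n$ is rising. Let $q_n$ be the probability that some index is good for $n$. Let $\phi_j$ be the probability that $j$ is the least index good for $j$.

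By (P1), $j$ is the least index good for $n$ exactly when it is the least index good for $j$ and $\xi_{j+1}^n$ is rising. These two events are independent, so

$$q_n=\sum_{j=0}^n\phi_jv_{n-j}.$$

If $\eta_1^n$ is falling, then $n$ is good for $n$. Partitioning this event by the least good index and using (P2), we find

$$u_n=\sum_{j=0}^n\phi_jv_{n-j}u_{n-j}=\sum_{j=0}^n\phi_jw_{n-j}.$$

Write $*$ for convolution of sequences. These identities give $q*w=\phi*v*w=u*v$. By (8),

$$\sum_{j=0}^nw_jq_{n-j}=1\qquad(n\ge0).\tag{10}$$

It remains to show that $q_n$ is nonincreasing. Call $n\ge0$ a *record* if $\eta_1^n$ is falling and the reversed word $\xi_n\ldots\xi_1$ is rising. This has probability $w_n$. By (P1) and (P2), if $j$ is a record, then $j+n$ is a record exactly when $n$ is a record of the sequences with their first $j$ bits removed.

Let $\bar q_n$ be the probability that there is no record among $1,\ldots,n$. Partitioning by the last record up to $n$ gives $\sum_{j=0}^nw_j\bar q_{n-j}=1$. Since $w_0=1$, the system (10) has a unique solution. Hence $q_n=\bar q_n$, which is nonincreasing.

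By (9) and (10), we conclude that

$$1\ge q_T\sum_{j=0}^Tw_j\ge\frac{q_T\ln T}4.\qquad∎$$

## Appendix B: Proof of Lemma 3

Let $\sigma_n$ count the length-$n$ words avoiding $\mathbf k$, so that $\sigma_n=2^n$ for $n<L$. For $n\ge L$, as also shown in [10],

$$2\sigma_{n-1}-\sigma_{n-L}\le\sigma_n\le\sum_{j=1}^L\sigma_{n-j}.\tag{11}$$

The left inequality holds because a one-bit extension of an avoiding word can contain $\mathbf k$ only as a suffix. The right one follows by classifying avoiding words according to the first position in which they differ from $\mathbf k$.

(a) Bernoulli's inequality gives $\gamma^{L-1}\ge2^{L-2}$. We claim that $\sigma_n\ge\gamma\sigma_{n-1}$ for all $n\ge1$. This is clear for $n<L$. For $n\ge L$, induction and (11) give

$$\sigma_n\ge(2-\gamma^{1-L})\sigma_{n-1}\ge\gamma\sigma_{n-1}.$$

Thus $\sigma_n\ge\gamma^n$. By Example 1, all avoiding words belong to $\mathcal C_{\mathbf k}$. For $n=n_{\mathbf k,i}$, we therefore have

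$$i\ge1+\sum_{j=0}^{n-1}\gamma^j\ge\gamma^n.$$

(b) For $n<L$, we have $(\beta/2)^n\ge1-L2^{-L-1}\ge3/4$. Moreover,

$$\sum_{j=1}^L\beta^{-j}=\frac{1-\beta^{-L}}{1-2^{-L}}\le1.$$

Induction using (11) now gives $\sigma_n\le\frac43\beta^n$ for all $n$. Every word of $\mathcal C_{\mathbf k}$ avoids $\mathbf k$, and $\beta\ge3/2$. For $n=n_{\mathbf k,i}$, it follows that

$$i\le\sum_{j=0}^n\sigma_j\le\frac43\cdot\frac\beta{\beta-1}\,\beta^n\le4\beta^n.\qquad∎$$
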